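# Dynamic Contract Design with Learning: Many Types and the Screening Limit

Claude

*Autonomous unpublished manuscript*

A principal hires an agent for $T$ periods. Hidden effort produces arrivals with a probability that neither party knows, and payments cannot be negative. Wang, Liang, and Sun showed that if this probability takes two values, only one of them worth hiring, the principal earns the first-best surplus up to $\Theta(\ln T)$. They left open the case in which several types are worth hiring. We treat a continuum of types with a smooth log-concave prior. The optimal profit over all dynamic contracts is $TV+O(T^{1/3})$, where $V$ is the value of a static screening problem in which the agent knows his type from the start. Regret against the first best is therefore linear. An explicit declining commission earns $TV$ up to $O(\ln^2T)$. Under a hazard-rate condition met by all log-concave Beta priors, discounting the first $T^{2/3}$ commissions gains $\Omega(T^{1/3})$, so the optimal profit is $TV+\Theta(T^{1/3})$. The screening limit also holds for two profitable types, and can fail for three.

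*Key words*: dynamic contracts, learning, moral hazard, screening, limited liability, duality

## 1. Introduction

A firm that sends a sales representative into a new market rarely knows how productive he will be, and neither does he. Both learn from sales. A slow month, however, may be due to a poor market or to poor effort, and only the representative knows how hard he worked. A firm that answers weak results with better terms therefore invites weak results. How much does this cost the firm, and how should it pay?

Wang, Liang, and Sun (henceforth WLS) pose this question in a model in which effort yields an arrival with an unknown probability $\lambda$. Their dynamic program for the optimal contract has a state whose dimension grows with the horizon, so they turn to asymptotics. When $\lambda$ takes two values and the lower one is not worth hiring, they show that the optimal regret against the first best is $\Theta(\ln T)$. In that case an agent who looks unproductive is simply dismissed. Once several types are worth hiring, looking unproductive can pay. WLS name this case, with two or more types, as their first open direction.

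We make three contributions. First, for smooth log-concave priors we determine the long-run value of the problem. Although the agent starts with no private information, every contract leaves the principal at most $O(T^{1/3})$ above the profit of static screening. For a uniform prior, unit effort cost, and revenue $R>1$ per arrival, the optimal profit is

$$\frac{R-1-\ln R}{2}\,T+\Theta(T^{1/3}).$$

Second, we give a simple contract that attains the leading term. It pays $\min\{1/\lambda^*,T/n\}$ for the $n$-th arrival, where $\lambda^*$ is an explicit cutoff, and it never terminates the agent. A discount on the earliest arrivals attains the order of the second term.

Third, we examine priors with finite support. The screening limit holds when there are two types and both are worth hiring. With three types the principal can beat it by a linear amount, so some restriction on the prior is necessary.

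### 1.1. Literature Review

The closest work is WLS, whose model we keep except for the prior. That hidden effort creates rents by distorting the principal's beliefs is well known from Bergemann and Hege (1998), Prat and Jovanovic (2014), DeMarzo and Sannikov (2017), He et al. (2017), and Bhaskar and Mailath (2019). Like the three Gaussian models in this list, we start from one-shot incentive constraints. We use them only as necessary conditions and do not need the first-order approach to be valid. In the experimentation models of Halac et al. (2016) and Li (2026), one success ends the relationship, whereas here arrivals recur. Online contract design (Zhu et al. 2023, Ai et al. 2026) studies regret against agents who respond one period at a time.

Our main theorem resembles the finding of Krähmer and Strausz (2015) that ex post participation constraints can make static contracts optimal in sequential screening. Bergemann et al. (2020) delimit that finding. Their agents receive private signals exogenously. Ours sees only public outcomes and can become better informed only by shirking.

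Several ingredients are borrowed. The benchmark is a standard screening calculation (Myerson 1981, Laffont and Tirole 1986). Low early pay acts as a bond, as in Lazear (1979). The $\ln^2T$ rate and the stopping boundary behind it follow Lai (1987), and cube-root scaling in Bayesian sequential testing goes back to Chernoff (1961). To our knowledge, the screening limit, its $T^{1/3}$ correction, and the multipliers of Section 3 are new.

Section 2 sets up the model and states the main theorem. Section 3 bounds the profit of every contract, Section 4 constructs contracts, Section 5 treats finitely many types, and Section 6 concludes. Proofs are in the Electronic Companion.

Throughout, $T$ is sufficiently large. The symbol $C$ denotes a positive constant that depends only on $R$ and the prior and may change between occurrences. The same applies to the constants in $O$, $\Omega$, and $\Theta$. We write $x^+=\max\{x,0\}$.

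## 2. Model

### 2.1. Basic Settings

In each of $T$ periods the agent privately works or shirks. Work costs him one unit and produces a public arrival with probability $\lambda$. Shirking is free and produces nothing. An arrival is worth $R>1$ to the principal. Both parties are risk neutral, do not discount, and share a prior on $\lambda$.

A contract $\Gamma$ specifies nonnegative payments and a termination time as functions of the arrival history. The agent responds with an effort process, also a function of that history, that maximizes expected payments minus costs. He may shirk on the equilibrium path. Let $U(\Gamma)$ be the principal's expected profit and $\mathcal J_T:=\sup_\Gamma U(\Gamma)$. All results hold for every selection of best responses.

Except in Section 5, we impose the following condition.

**Assumption 1.** *The prior has a log-concave density $f(\lambda)=\lambda^{\alpha-1}(1-\lambda)^{\beta-1}h(\lambda)$ on $[0,1]$, where $\alpha,\beta\ge1$ and $h$ is positive and twice continuously differentiable on $[0,1]$.*

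Examples are the uniform, log-concave Beta, truncated normal, and truncated exponential priors. Write $\bar F(\lambda):=\int_\lambda^1f$.

### 2.2. The Benchmark and the Main Result

Log-concavity makes $\bar F/f$ nonincreasing. Hence there is a unique $\lambda^*\in(1/R,1)$ with

$$c:=R\lambda^*-1=\frac{\bar F(\lambda^*)}{\lambda^*f(\lambda^*)}.\tag{1}$$

Let $\mathbb 1_+$ and $\mathbb 1_-$ indicate the events $\lambda\ge\lambda^*$ and $\lambda<\lambda^*$, and define

$$u(\lambda):=\big(\ln(\lambda/\lambda^*)\big)^+,\qquad V:=\mathbb E\big[(R\lambda-1)\mathbb 1_+-u(\lambda)\big].\tag{2}$$

In the *static screening problem* the agent knows $\lambda$, chooses $a\in[0,1]$ at cost $a$, and produces output $\lambda a$ with certainty. He is paid a nonnegative function of output.

**Proposition 1.** *The optimal profit in the static screening problem is $V$.*

For the sharpest form of the main result we use the condition

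$$\frac{d}{d\lambda}\,\frac{\lambda(1-\lambda)f(\lambda)}{\bar F(\lambda)}>0\quad\text{at }\lambda=\lambda^*.\tag{H}$$

It says that the hazard rate of the log-odds of $\lambda$ is increasing at the cutoff.

**Theorem 1.** *Under Assumption 1,*

$$TV-C\ln^2T\le\mathcal J_T\le TV+CT^{1/3}.$$

*If (H) also holds, then $\mathcal J_T-TV=\Theta(T^{1/3})$. Condition (H) holds for every $R>1$ and every Beta prior with $\alpha,\beta\ge1$.*

Since $V<\mathbb E(R\lambda-1)^+$, every contract has linear regret against the first-best benchmark of WLS.

**Example 1.** For the uniform prior, $\lambda^*=R^{-1/2}$ and $V=(R-1-\ln R)/2$. With $R=4$, the principal earns about $0.807$ per period, against a first-best surplus of $1.125$. Types between $1/4$ and $1/2$ are worth hiring but lie below the cutoff.

The main difficulty is the upper bound. An informed agent can imitate a lower type exactly by skipping work at random. An uninformed agent does not know how much to skip, and his experiments are public. Approximate imitation is not enough, because payments are unbounded and can be placed on very unlikely histories.

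### 2.3. Formulation in Terms of Trials

Call a period of work a *trial*. Let $y_1,y_2,\ldots$ be the outcomes of successive trials, which are independent Bernoulli($\lambda$) variables given $\lambda$. From now on $t$ counts trials. Define

$$N_t:=\sum_{j\le t}y_j,\qquad z_t:=t-N_t,\qquad\hat\lambda_t:=\frac{N_t}{t},\qquad\xi_t(\lambda):=\frac{y_t-\lambda}{1-\lambda}=1-\frac{1-y_t}{1-\lambda}.$$

Let $\mathbb E_t$ denote expectation given $y_1,\ldots,y_t$, with posterior density $\pi_t$ and posterior mean $m_t$. A superscript $+$ on $\mathbb E_t$, $\mathrm{Cov}_t$, or $\pi_t$ denotes further conditioning on $\lambda\ge\lambda^*$. We write $\mathbb E_\lambda$ for expectation given the type.

Given a contract and a best response, let $\tau\le T$ be the number of trials and let $w$ be the total payment minus $\tau$.

**Lemma 1.** *For any prior, $\tau$ is a stopping time of $(y_t)$, $w$ is a function of $y_1,\ldots,y_\tau$, and $U(\Gamma)=\mathbb E[(R\lambda-1)\tau]-\mathbb Ew$. On $\{\tau\ge t\}$,*

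$$\mathbb E_t[w]\ge-t\quad(t\ge0),\qquad\mathbb E_{t-1}[w\,\xi_t]\ge1\quad(t\ge1).\tag{3}$$

The first inequality says that the agent does not want to quit. The second says that he does not want to skip one trial. We measure the distance of his effort from the screening allocation by

$$S:=\mathbb E\big[\,|\lambda-\lambda^*|\cdot|\tau-T\mathbb 1_+|\,\big].$$

## 3. Profit Upper Bound

**Theorem 2.** *Every contract satisfies $U(\Gamma)+\frac R2S\le TV+CT^{1/3}$.*

Thus every asymptotically optimal contract has $S=o(T)$: it keeps the types above $\lambda^*$ at work and loses the others.

We prove Theorem 2 by weighting the constraints (3). *Multipliers* are numbers $\varepsilon_t\ge0$ that depend on $y_1,\ldots,y_{t-1}$. Given multipliers, define

$$Z_t(\lambda):=1-\sum_{j\le t}\varepsilon_j\xi_j(\lambda),\qquad Y_t:=\mathbb E_tZ_t,\qquad x_t:=\frac{\sum_{j\le t}\varepsilon_j(1-y_j)}{z_t+\beta-1},$$

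with $x_t:=0$ if $z_t=0$. The process $Y$ is a martingale with mean one, and $x_t$ is roughly the average multiplier used so far.

**Lemma 2.** *Suppose $\sigma\le T$ is a stopping time and $Y_t=Y_\sigma\ge0$ for all $t\ge\sigma$. Then every contract satisfies*

$$U(\Gamma)\le\mathbb E\sum_{t\le\tau}(R\lambda-1-\varepsilon_t)+\mathbb E[\sigma Y_\sigma].$$

The constant multiplier $c$ would make the summand change sign exactly at $\lambda^*$, but it makes $Y$ negative after good histories. We use instead the *tracking rule*

$$\varepsilon_{t+1}:=\frac{\mathbb E_t^+[Z_t\cdot(\lambda-\lambda^*)]}{\mathbb E_t^+\lambda}.\tag{4}$$

It is chosen so that a weighted version of the cutoff condition (1) holds after every history.

**Lemma 3.** *Under the tracking rule, $0\le\varepsilon_t\le c$, $Y_t\ge0$, and*

$$\mathbb E_t[\mathbb 1_+Z_t]=c\lambda^*\pi_t(\lambda^*).\tag{5}$$

The next lemma shows that $Y$ puts little weight near the cutoff, and that the multipliers recover the screening rent $\mathbb Eu$.

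**Lemma 4.** *Under the tracking rule, for $t\ge1$, $r\ge t^{-1/2}$, and $M\ge1$,*

$$\mathbb E\big[Y_t\,\mathbb 1\{\hat\lambda_t>\lambda^*-r\}\big]\le Cr,\tag{6}$$

$$\mathbb E\big[(c-x_t)\,\mathbb 1\{\hat\lambda_t>\lambda^*-M/\sqrt t\}\big]\le c\bar F(\lambda^*)-\mathbb Eu+C_M/t,\tag{7}$$

*where $C_M$ may also depend on $M$.*

Lemma 2 charges for the time during which $Y$ moves. To stop it, we use the *freezing rule*

$$\varepsilon_{t+1}:=\mathrm{Cov}_t(Z_t,\lambda)/m_t.\tag{8}$$

**Lemma 5.** *Let $j$ be sufficiently large, let $\varepsilon_1,\ldots,\varepsilon_j\ge0$, and apply (8) for all $t\ge j$. Then $Y_t=Y_j$ and $\varepsilon_t\ge(1-C/j)x_j\ge0$ for all $t>j$.*

We combine the two rules as follows. For constants $M\ge1$ and $\delta\in(0,1/4]$, put

$$t_0:=\lceil T^{2/3}\rceil,\qquad r_t:=Mt_0^{1/4}t^{-3/4},\qquad\rho:=t_0\wedge\min\{t\ge1:\hat\lambda_t\le\lambda^*-r_t\}.$$

Let $\mathcal L:=\{\hat\lambda_\rho\le\lambda^*-r_\rho\}$ and $B_t:=\sum_{j\le t}(c-\varepsilon_j)(1-y_j)$.

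1. Use the tracking rule for $\varepsilon_1,\ldots,\varepsilon_\rho$.
2. Off $\mathcal L$, set $\sigma:=\rho=t_0$. On $\mathcal L$, set $\Delta:=\lambda^*-\hat\lambda_\rho$ and $\sigma:=2\rho\wedge\min\{t>\rho:\hat\lambda_t>\hat\lambda_\rho+\delta\Delta\}$. For $\rho<t\le\sigma$ use $\varepsilon_t:=c+\bar d$, where $\bar d:=B_\rho/((1-\lambda^*)\rho)$.
3. Use the freezing rule after $\sigma$.

On histories that look unproductive, the second phase raises the average multiplier to about $c$ before it is frozen. Define

$$X:=\sum_{t\le T}\Big[\big(\tfrac R2(\lambda-\lambda^*)+c-\varepsilon_t\big)^+-\tfrac R2(\lambda-\lambda^*)^+\Big].$$

**Lemma 6.** *For suitable constants $M$ and $\delta$, these multipliers satisfy $Y_\sigma\ge0$, $\mathbb E[\sigma Y_\sigma]\le C\sqrt{t_0}$, and*

$$\mathbb EX\le T\big(c\bar F(\lambda^*)-\mathbb Eu\big)+C\big(\sqrt{t_0}+T/t_0\big).$$

Theorem 2 now follows. We have $R\lambda-1-\varepsilon_t=R(\lambda-\lambda^*)+c-\varepsilon_t$ and $\mathbb E[(\lambda-\lambda^*)\tau]=T\,\mathbb E(\lambda-\lambda^*)^+-S$. Apply the latter identity to one half of the term $R(\lambda-\lambda^*)$, and bound the rest using $X$. Lemma 2 gives

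$$U(\Gamma)\le TR\,\mathbb E(\lambda-\lambda^*)^+-\tfrac R2S+\mathbb EX+\mathbb E[\sigma Y_\sigma].$$

Since $R\,\mathbb E(\lambda-\lambda^*)^++c\bar F(\lambda^*)-\mathbb Eu=V$, Lemma 6 completes the argument.

## 4. Contract Design

Let $n_0:=\lceil T^{2/3}\rceil$, so that $n_0\le\lambda^*T/2$. For $s\in[0,1]$, the contract $\Gamma_s$ never terminates the agent and pays

$$p_s(n):=\min\Big\{\frac1{\lambda^*},\frac Tn\Big\}-\frac s{\lambda^*}\mathbb 1\{n\le n_0\}\tag{9}$$

for the $n$-th arrival. Total pay $\Phi_s(n):=\sum_{j\le n}p_s(j)$ depends only on the number of arrivals. The agent's problem is therefore to choose a stopping time $\tau\le T$ for his trials. Write $N:=N_\tau$.

### 4.1. Declining Commission Contract

**Theorem 3.** *We have $|U(\Gamma_0)-TV|\le C\ln^2T$.*

*Proof outline.* We relate the principal's profit to the agent's own cost of learning, and do so for every $s$. Define

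$$\gamma_\lambda(n):=Tu(\lambda)+\frac n\lambda-\Phi_0(n)\ge0,\qquad\Lambda:=\mathbb E\gamma_\lambda(N),\qquad K:=\frac1{\lambda^*}\mathbb E\big[N\wedge n_0-n_0\mathbb 1_+\big].$$

By Wald's identity, the payoff of type $\lambda$ is

$$G(\lambda):=\mathbb E_\lambda w=Tu(\lambda)-\mathbb E_\lambda\gamma_\lambda(N)-\frac s{\lambda^*}\mathbb E_\lambda[N\wedge n_0].\tag{10}$$

So a best response minimizes $\Lambda+sK$. Let $D(s)$ be the minimum value.

An optimizing agent gains nothing by inventing a failure or by ignoring one. These two facts bound his effort from both sides without solving the stopping problem.

**Lemma 7.** *Every best response to $\Gamma_s$ satisfies $S\le C(\Lambda+1)$ and*

$$\mathbb E\tau\le\mathbb E[\lambda G'(\lambda)],\qquad\mathbb E[(1-\lambda)\tau]\ge\mathbb E[\lambda(1-\lambda)G'(\lambda)]-C.\tag{11}$$

Let $\mu:=c/(1-\lambda^*)$ and $\chi:=1+\mu\,(\lambda(1-\lambda)f)'/f$.

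**Lemma 8.** *Every best response to $\Gamma_s$ satisfies $U(\Gamma_s)-TV\ge\chi(\lambda^*)D(s)-C(\Lambda+1)$.*

**Lemma 9.** *For $s\in[0,1]$ and every power of two $t_*\in[n_0,T]$,*

$$\Big(\frac sC-Cs^2\Big)T^{1/3}\le D(s)\le C\Big(\ln^2T+\frac T{t_*}+s\sqrt{n_0\ln(et_*/n_0)}\Big).$$

For $s=0$ and $t_*>T/2$, Lemma 9 gives $\Lambda=D(0)\le C\ln^2T$. Lemma 8 then gives the lower bound in Theorem 3. The upper bound comes from the first inequality in (11).

### 4.2. Declining Commission with an Introductory Discount

**Theorem 4.** *Suppose (H) holds. There is a finite set of discounts, independent of $T$, such that for every large $T$ one of them satisfies $U(\Gamma_s)\ge TV+T^{1/3}/C$.*

The discount has two effects. It lowers the rent of agents who stay and raises the effective cutoff, and by (1) these changes cancel to first order. It also lets the principal underpay agents who later quit. Types within $T^{-1/3}$ of the cutoff need about $T^{2/3}$ trials to decide, so this gain has order $T^{1/3}$. The proof shows that for some small $s$ it outweighs the cost of the agent's hastier decisions.

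## 5. Finite-Type Settings

### 5.1. Two Types Worth Hiring

Suppose $\lambda=\overline\lambda$ with probability $P_0\in(0,1)$ and $\lambda=\underline\lambda$ otherwise, where $1/R\le\underline\lambda<\overline\lambda<1$. Put $\theta:=\underline\lambda/\overline\lambda$. Each unit of work by the low type concedes a rent of $1-\theta$ to the high type, so the static screening value is

$$V_2:=P_0(R\overline\lambda-1)+\kappa^+,\qquad\kappa:=(1-P_0)(R\underline\lambda-1)-P_0(1-\theta).$$

**Theorem 5.** *We have $TV_2-C\sqrt T\le\mathcal J_T\le TV_2+C\ln T$. A commission with two rates attains the lower bound.*

### 5.2. Three Types

**Proposition 2.** *Let $R=12$, and let $\lambda$ equal $1/8$, $1/4$, $1/2$ with probabilities $1/2$, $1/10$, $2/5$. The static screening value is $2$, but $\liminf_T\mathcal J_T/T\ge2+1/120$.*

In this example two static plans earn the same profit under the prior. After one arrival, both parties strictly prefer the same one of them. The principal offers that plan as a prize for an arrival in the first period.

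## 6. Conclusion

With a smooth log-concave prior, an agent who learns his ability on the job costs the principal as much, to first order, as one who already knows it. The screening value is then the appropriate benchmark for regret, and a declining commission attains it. Under (H), the best dynamic contract exceeds it by $\Theta(T^{1/3})$.

We have not determined the coefficient of $T^{1/3}$, nor whether (H) is needed. The long-run value for arbitrary priors also remains open, and Proposition 2 shows that it requires a different formula. Finally, our proofs use the assumption that shirking produces no arrivals, so they do not cover the background arrivals that WLS also ask about.

## References

Ai R, Simchi-Levi D, Zhong H (2026) Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.

Bergemann D, Castro F, Weintraub G (2020) The scope of sequential screening with ex post participation constraints. *Journal of Economic Theory* 188.

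Bergemann D, Hege U (1998) Venture capital financing, moral hazard, and learning. *Journal of Banking and Finance* 22:703–735.

Bhaskar V, Mailath GJ (2019) The curse of long horizons. *Journal of Mathematical Economics* 82:74–89.

Chernoff H (1961) Sequential tests for the mean of a normal distribution. *Proceedings of the Fourth Berkeley Symposium* 1:79–91.

DeMarzo PM, Sannikov Y (2017) Learning, termination, and payout policy in dynamic incentive contracts. *Review of Economic Studies* 84(1):182–236.

Halac M, Kartik N, Liu Q (2016) Optimal contracts for experimentation. *Review of Economic Studies* 83(3):1040–1091.

He Z, Wei B, Yu J, Gao F (2017) Optimal long-term contracting with learning. *Review of Financial Studies* 30(6):2006–2065.

Krähmer D, Strausz R (2015) Optimal sales contracts with withdrawal rights. *Review of Economic Studies* 82(2):762–790.

Laffont JJ, Tirole J (1986) Using cost observation to regulate firms. *Journal of Political Economy* 94(3):614–641.

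Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15(3):1091–1114.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Lazear EP (1979) Why is there mandatory retirement? *Journal of Political Economy* 87(6):1261–1284.

Li H (2026) Contracting for experimentation with private findings. arXiv:2611.01037.

Marchal O, Arbel J (2017) On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability* 22(54):1–14.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Prat J, Jovanovic B (2014) Dynamic contracts when the agent's quality is unknown. *Theoretical Economics* 9:865–914.

Wang S, Liang Y, Sun P. Dynamic contract design with learning. Working paper, Tsinghua University and Duke University.

Zhu B, Bates S, Yang Z, Wang Y, Jiao J, Jordan MI (2023) The sample complexity of online contract design. *Proceedings of the 24th ACM Conference on Economics and Computation*, 1188.

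# Electronic Companion

## EC.1. Proofs of statements in Section 2

Theorem 1 is proved in Section EC.3.6.

### EC.1.1. Proof of Proposition 1

Let type $\lambda$ choose $a(\lambda)$ and earn $v(\lambda)\ge0$. A type $\lambda'>\lambda$ can produce the same output, so $v(\lambda')\ge v(\lambda)+a(\lambda)(1-\lambda/\lambda')$. Hence $v$ is nondecreasing and $v'\ge a/\lambda$ almost everywhere, which gives $\mathbb Ev\ge\mathbb E[a\bar F/(\lambda f)]$. Profit is therefore at most $\mathbb E\big(R\lambda-1-\bar F/(\lambda f)\big)^+$. This equals $V$, because $\mathbb Eu=\mathbb E[\mathbb 1_+\bar F/(\lambda f)]$.

Paying $\int_0^q\min\{1/\lambda^*,1/x\}\,dx$ for output $q$ induces $a=\mathbb 1_+$ and $v=u$, and attains the bound. □

### EC.1.2. Proof of Lemma 1

Effort is a function of the public history, and periods without work have no arrival. So $y_1,\ldots,y_t$ determine whether another trial occurs, and they determine the public history until that trial or until the end. This gives the first two claims. Wald's identity gives the formula for $U$.

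After trial $t$ the agent can stop working and secure at least $-t$. This proves the first inequality in (3).

For the second, fix $y_1,\ldots,y_{t-1}$ with $\tau\ge t$. Let the agent shirk in the period of trial $t$ and then continue as he would after a failure. Given $\lambda$, his expected payoff is one plus the conditional mean of $w$ given $y_t=0$. Hence $\mathbb E_{t-1}w\ge1+\mathbb E_{t-1}[w(1-y_t)/(1-\lambda)]$. □

## EC.2. Proofs of statements in Section 3

### EC.2.1. Technical facts about the posterior

The likelihood $L_t(\lambda):=\lambda^{N_t}(1-\lambda)^{z_t}$ satisfies

$$(\ln L_t)'=\frac{t(\hat\lambda_t-\lambda)}{\lambda(1-\lambda)},\qquad(\ln L_t)''\le-t.\tag{EC.1}$$

The ratio of $\pi_t$ to the $\mathrm{Beta}(\alpha+N_t,\beta+z_t)$ density lies between two positive constants. A $\mathrm{Beta}(a,b)$ variable has variance at most its mean divided by $a+b$. It deviates from its mean by $r$ or more with probability at most $2e^{-2(a+b+1)r^2}$ (Marchal and Arbel 2017). Thus, for $t\ge1$,

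$$\mathrm{Var}_t\lambda\le Cm_t/t,\qquad\mathbb P_t(|\lambda-\hat\lambda_t|\ge r)\le Ce^{-2tr^2}.\tag{EC.2}$$

Let $k(\lambda):=\lambda h'(\lambda)/h(\lambda)$, which is Lipschitz on $[0,1]$, and let $q_t:=z_t+\beta-1$. Define

$$g_t:=-\frac{(\lambda\pi_t)'}{\pi_t}=\frac{q_t}{1-\lambda}-(t+\alpha+\beta-1)-k=g_0-\sum_{j\le t}\xi_j.$$

For Lipschitz $\varphi$ and $a\in[0,1)$, integration by parts gives

$$\int_a^1g_t\varphi\,\pi_t=\int_a^1\lambda\varphi'\pi_t+a\varphi(a)\pi_t(a)-\varphi(1)\pi_t(1).\tag{EC.3}$$

Here $\pi_t(1)=0$ whenever $z_t\ge1$. Taking $a=0$, first with $\varphi=1-\lambda$ and then with $\varphi=1$, yields

$$m_t=\hat\lambda_t+O(1/t),\qquad\text{and if }z_t\ge1,\quad\mathbb E_tg_t=0,\quad\mathbb E_t\frac{q_t}{1-\lambda}=t+O(1).\tag{EC.4}$$

For any multipliers, $Z_t=1-\sum_{j\le t}\varepsilon_j+x_tq_t/(1-\lambda)$. Therefore

$$Z_t-x_t(g_t+k)\text{ is constant in }\lambda,\qquad Q_t:=\sum_{j\le t}\varepsilon_j+Y_t-1=x_t\,(t+O(1)).\tag{EC.5}$$

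Finally, if $z_t\ge1$, then

$$c-x_t=\frac{B_t+c(\beta-1)}{q_t}.\tag{EC.6}$$

Whenever (EC.3) is multiplied by $x_t$, its boundary term at $1$ vanishes, because $x_t=0$ if $z_t=0$. We write $d_t:=c-\varepsilon_t$.

### EC.2.2. Proof of Lemma 2

The second inequality in (3) gives $\mathbb E[wZ_\tau]\le\mathbb Ew-\mathbb E\sum_{t\le\tau}\varepsilon_t$. Since $Y$ is a martingale and $Y_\sigma\ge0$, we have $Y_{\tau\wedge\sigma}\ge0$. The first inequality in (3) then gives

$$\mathbb E[wZ_\tau]=\mathbb E[wY_\tau]=\mathbb E[wY_{\tau\wedge\sigma}]\ge-\mathbb E[(\tau\wedge\sigma)Y_{\tau\wedge\sigma}]=-\mathbb E[(\tau\wedge\sigma)Y_\sigma]\ge-\mathbb E[\sigma Y_\sigma].$$

Substitute the resulting lower bound on $\mathbb Ew$ into the formula for $U$. □

### EC.2.3. Proof of Lemma 3

Equation (5) is equivalent to $\int_{\lambda^*}^1Z_tL_tf=c\lambda^*f(\lambda^*)L_t(\lambda^*)$. At $t=0$ this is (1). Suppose it holds at $t$. If $y_{t+1}=1$, the left side becomes

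$$\int_{\lambda^*}^1(Z_t-\varepsilon_{t+1})\lambda L_tf=\lambda^*\int_{\lambda^*}^1Z_tL_tf$$

by (4), so the identity persists. Summing either side over the two values of $y_{t+1}$ returns its value at $t$. Hence the identity also persists if $y_{t+1}=0$.

Define

$$\psi_t:=Z_t-cg_t=\psi_0+\sum_{j\le t}d_j\xi_j,\qquad\psi_0=1+c+c\lambda f'/f.$$

Equations (5) and (EC.3) give $\mathbb E_t^+\psi_t=c\pi_t^+(1)\ge0$.

Assume inductively that $\varepsilon_1,\ldots,\varepsilon_t\in[0,c]$. Then $Z_t$ is nondecreasing in $\lambda$, so $\mathrm{Cov}_t^+(Z_t,\lambda)\ge0$. Also $\mathbb E_t^+Z_t>0$ by (5). Hence $\varepsilon_{t+1}\ge0$.

By log-concavity of $f$, every term on the right of

$$\frac{\psi_t(\lambda)}\lambda=\frac{1+c+\sum_{j\le t}d_jy_j}\lambda+c\,\frac{f'(\lambda)}{f(\lambda)}-\frac{B_t}{1-\lambda}\tag{EC.7}$$

is nonincreasing. Since $\mathbb E_t^+\psi_t\ge0$, there is $\lambda_c\in[\lambda^*,1]$ such that $\psi_t$ is nonnegative to its left and nonpositive to its right. In particular $\psi_t(\lambda^*)\ge0$. Using (4), and (EC.3) with $\varphi=\lambda-\lambda^*$,

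$$d_{t+1}\mathbb E_t^+\lambda=c(1-\lambda^*)\pi_t^+(1)-\mathbb E_t^+[\psi_t\cdot(\lambda-\lambda^*)]=\mathbb E_t^+[\psi_t\cdot(1-\lambda)]\ge(1-\lambda_c)\mathbb E_t^+\psi_t\ge0.$$

Thus $\varepsilon_{t+1}\le c$, which completes the induction. Finally, $\mathbb E_t[\mathbb 1_-g_t]=-\lambda^*\pi_t(\lambda^*)$, so (5) gives

$$Y_t=\mathbb E_t[\mathbb 1_-\psi_t]\ge0.\qquad\square\tag{EC.8}$$

### EC.2.4. Technical Lemma EC.1

**Lemma EC.1.** *Under the tracking rule:*

*(a) $\mathbb E_\lambda\psi_t(\lambda)=\psi_0(\lambda)\le C$ for $\lambda\le\lambda^*$.*

*(b) $|\psi_t(\lambda)-\psi_t(\lambda')|\le C(B_t+1)|\lambda-\lambda'|/((1-\lambda)(1-\lambda'))$ for all $\lambda,\lambda'<1$.*

*(c) $\psi_t(\lambda)\ge(B_t+1)(\lambda^*-\lambda)/C$ for $\lambda\le\lambda^*$.*

*(d) $B_t\,\mathbb E_t^+[\lambda-\lambda^*]\le C\psi_t(\lambda^*)$.*

*Proof.* Part (a) holds because the terms $d_j\xi_j$ are martingale differences given $\lambda$. Up to a constant in $\lambda$, $\psi_t$ equals $ck-(B_t+c(\beta-1))/(1-\lambda)$, which gives (b).

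The same expression and $\psi_t(\lambda^*)\ge0$ give $\psi_t(\lambda)\ge(B_t-C)(\lambda^*-\lambda)$ for $\lambda\le\lambda^*$. The first term of (EC.7) gives $\psi_t(\lambda)\ge\lambda(1/\lambda-1/\lambda^*)\ge\lambda^*-\lambda$. A weighted average of these two bounds is (c).

For $\lambda\ge\lambda^*$, the last term of (EC.7) gives $\psi_t(\lambda)\le\lambda\psi_t(\lambda^*)/\lambda^*-B_t\lambda(\lambda-\lambda^*)$. Apply $\mathbb E_t^+$ and use $\mathbb E_t^+\psi_t\ge0$ to obtain (d). □

### EC.2.5. Proof of Lemma 4

*Inequality (6).* Since $\mathbb EY_t=1$, we may assume $r<\lambda^*/2$. Put $\lambda':=\lambda^*-r$. By (EC.8), the left side of (6) equals

$$\int_0^{\lambda^*}\mathbb E_\lambda\big[\psi_t(\lambda)\mathbb 1\{\hat\lambda_t>\lambda'\}\big]f(\lambda)\,d\lambda.$$

By Lemma EC.1(a), the interval $[\lambda',\lambda^*]$ contributes at most $Cr$. For $\lambda=\lambda'-v$ with $v>0$, parts (b) and (c) give $\psi_t(\lambda)\le(1+Cv/r)\psi_t(\lambda')$. On $\{\hat\lambda_t>\lambda'\}$, (EC.1) gives $L_t(\lambda)\le e^{-tv^2/2}L_t(\lambda')$. Changing measure from $\lambda$ to $\lambda'$ and using (a), these types contribute at most

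$$C\int_0^\infty(1+v/r)e^{-tv^2/2}\,dv\le Cr.$$

*Inequality (7).* Note that $0\le x_t\le c$. We bound the contributions of $\mathbb 1_+$ and $\mathbb 1_-$ separately.

For $\mathbb 1_+$, write $\mathbb E_t^+[Z_tu]=\mathbb E_t^+Z_t\,\mathbb E_t^+u+x_t\mathrm{Cov}_t^+(g_t+k,u)$, using (EC.5). By (5) and (EC.3),

$$\mathbb E_t^+[Z_tu]=x_t+(c-x_t)\lambda^*\pi_t^+(\lambda^*)\,\mathbb E_t^+u+x_t\mathrm{Cov}_t^+(k,u).$$

Multiply by $\mathbb E_t\mathbb 1_+$ and take expectations. The left side becomes $\mathbb Eu$, because $\mathbb E_\lambda Z_t=1$. The last term is $O(1/t)$, because $\mathbb E_t\mathbb 1_+\cdot|\mathrm{Cov}_t^+(k,u)|\le C\,\mathrm{Var}_t\lambda$. By Bayes' rule, the middle term becomes

$$\lambda^*f(\lambda^*)\,\mathbb E_{\lambda^*}\big[(c-x_t)\mathbb E_t^+u\big].$$

The quantity in brackets is bounded. When $z_t\ge(1-\lambda^*)t/2$, it is at most $C(\psi_t(\lambda^*)+1)/t$, by (EC.6) and Lemma EC.1(d). The complementary event has exponentially small probability under $\lambda^*$. By Lemma EC.1(a), the middle term is thus $O(1/t)$. Hence

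$$\mathbb E[\mathbb 1_+(c-x_t)]\le c\bar F(\lambda^*)-\mathbb Eu+C/t.$$

For $\mathbb 1_-$, write $\mathbb E_t[\mathbb 1_+Z_t]=Y_t\mathbb E_t\mathbb 1_++x_t\mathrm{Cov}_t(g_t+k,\mathbb 1_+)$. Then (5) and (EC.3) give

$$(c-x_t)\lambda^*\pi_t(\lambda^*)=Y_t\mathbb E_t\mathbb 1_++x_t\mathrm{Cov}_t(k,\mathbb 1_+)\le Y_t+C/\sqrt t.$$

On $\{\hat\lambda_t>\lambda^*-M/\sqrt t\}$, (EC.1) gives $L_t(\lambda^*-v)\le L_t(\lambda^*)\exp(CM\sqrt t\,v-tv^2/2)$. Since $f$ is bounded, it follows that $\mathbb E_t\mathbb 1_-\le C_M\pi_t(\lambda^*)/\sqrt t$. On this event, therefore,

$$(c-x_t)\,\mathbb E_t\mathbb 1_-\le C_M\big(Y_t/\sqrt t+1/t\big).$$

By (6), its expectation over the event is at most $C_M/t$. □

### EC.2.6. Proof of Lemma 5

If $y_{t+1}=1$, then $Y_{t+1}=\mathbb E_t[(Z_t-\varepsilon_{t+1})\lambda]/m_t=Y_t$. The martingale property gives the same equality if $y_{t+1}=0$. By (EC.5), (EC.3), and (EC.2),

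$$\varepsilon_{t+1}=x_t\,\frac{m_t+\mathrm{Cov}_t(k,\lambda)}{m_t}=x_t\big(1+O(1/t)\big).$$

Hence $Q_{t+1}=Q_t+\varepsilon_{t+1}=Q_t\big(1+1/t+O(t^{-2})\big)$, that is, $Q_{t+1}/(t+1)=(Q_t/t)\big(1+O(t^{-2})\big)$. Multiplying these relations gives $Q_t/t=(Q_j/j)(1+O(1/j))$ for all $t\ge j$. By (EC.5), $\varepsilon_{t+1}=x_j(1+O(1/j))$. □

### EC.2.7. Proof of Lemma 6

Up to trial $\rho$, all processes agree with those of the tracking rule. On $\mathcal L$ we have $r_\rho\le\Delta\le1$, so

$$\rho\ge t_0^{1/3},\qquad\rho\Delta^2\ge M^2(t_0/\rho)^{1/2}\ge M^2.\tag{EC.9}$$

In particular, $\rho$ and $\rho\Delta$ tend to infinity with $T$, uniformly on $\mathcal L$. By (EC.8), Lemma EC.1(c), and (EC.4),

$$B_\rho+1\le CY_\rho/\Delta\quad\text{on }\mathcal L.\tag{EC.10}$$

*Step 1: $Y_\sigma\ge0$.* Off $\mathcal L$ this is Lemma 3, so we work on $\mathcal L$. In this step $C$ does not depend on $M$ or $\delta$.

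One trial raises $\hat\lambda$ by at most $1/\rho$, so $\hat\lambda_\sigma\le\hat\lambda_\rho+2\delta\Delta\le\lambda^*-\Delta/2$. Thus $z_\sigma\ge(1-\lambda^*)\sigma$, and

$$Y_\sigma=\mathbb E_\sigma[Z_\sigma-cg_\sigma]=\mathbb E_\sigma\psi_\rho-\bar d\;\mathbb E_\sigma\sum_{\rho<t\le\sigma}\xi_t.$$

Lemma EC.1(b), (c) and $\psi_\rho(\lambda^*)\ge0$ give

$$\mathbb E_\sigma\psi_\rho\ge(B_\rho+1)\Big(\frac1C\,\mathbb E_\sigma(\lambda^*-\lambda)^+-C\,\mathbb E_\sigma\frac{(\lambda-\lambda^*)^+}{1-\lambda}\Big).$$

The first expectation is at least $\lambda^*-m_\sigma\ge\Delta/4$. For the second, (EC.2) gives $\mathbb E_\sigma(\lambda-\hat\lambda_\sigma)^2\le C/\rho$. Comparison with the Beta density gives $\mathbb E_\sigma(1-\lambda)^{-2}\le C$, because $z_\sigma\ge(1-\lambda^*)\sigma$. By the Cauchy–Schwarz inequality, the second expectation is at most $C/\sqrt\rho\le C\Delta/M$.

Next, (EC.4) gives $\mathbb E_\sigma(1-\lambda)^{-1}=(1-\hat\lambda_\sigma)^{-1}+O(1/\rho)$. Hence

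$$\mathbb E_\sigma\sum_{\rho<t\le\sigma}\xi_t=\sigma-\rho-\frac{z_\sigma-z_\rho}{1-\hat\lambda_\sigma}+O(1)=\frac{\rho(\hat\lambda_\sigma-\hat\lambda_\rho)}{1-\hat\lambda_\sigma}+O(1)\le C\delta\rho\Delta.$$

Altogether $Y_\sigma\ge(B_\rho+1)\Delta\,(1/C-C/M-C\delta)$. Fix $M$ large and $\delta$ small so that this is nonnegative.

*Step 2: the cost of waiting.* We have $\sigma\le2\rho$, and $\rho>t\ge1$ implies $\hat\lambda_t>\lambda^*-r_t$. The martingale property and (6) give

$$\mathbb E[\sigma Y_\sigma]\le2\,\mathbb E[\rho Y_\rho]=2\sum_{t=0}^{t_0-1}\mathbb E[Y_t\mathbb 1\{\rho>t\}]\le2+C\sum_{t=1}^{t_0}r_t\le C\sqrt{t_0}.\tag{EC.11}$$

*Step 3: $X$ off $\mathcal L$.* The $t$-th summand of $X$ is at most $d_t^+$. By Lemma 3 and (EC.5), on every history,

$$\sum_{t\le\rho}d_t^+=\sum_{t\le\rho}d_t\le\rho(c-x_\rho)+Y_\rho+C.\tag{EC.12}$$

By Lemma 5,

$$d_t\le(c-x_\sigma)^++C/\sigma\quad\text{for }t>\sigma.\tag{EC.13}$$

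Off $\mathcal L$, it follows that $X\le T(c-x_{t_0})+Y_{t_0}+CT/t_0$. There we also have $\hat\lambda_{t_0}>\lambda^*-M/\sqrt{t_0}$. By (7),

$$\mathbb E[X\mathbb 1_{\mathcal L^c}]\le T\big(c\bar F(\lambda^*)-\mathbb Eu\big)+CT/t_0.$$

*Step 4: $X$ on $\mathcal L$.* By (EC.12), (EC.6), and (EC.10), the summands with $t\le\rho$ total at most $CY_\rho/\Delta\le C\sqrt{t_0}\,Y_\rho$. Their expectation is at most $C\sqrt{t_0}$. The summands with $\rho<t\le\sigma$ are nonpositive.

For $t>\sigma$, consider the event

$$\mathcal G:=\{\lambda\le\hat\lambda_\rho+\delta\Delta/2\}\cap\{\hat\lambda_t\le\hat\lambda_\rho+\delta\Delta\text{ for all }\rho\le t\le2\rho\}.$$

On $\mathcal G$ we have $\sigma=2\rho$ and $z_\sigma-z_\rho\ge\rho(1-\hat\lambda_\rho-2\delta\Delta)\ge\rho(1-\lambda^*)$. Thus $B_\sigma=B_\rho-\bar d(z_\sigma-z_\rho)\le0$. By (EC.6) and (EC.13), $d_t\le C/\rho\le\frac R2(\lambda^*-\lambda)$ for $t>\sigma$, and these summands vanish.

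Off $\mathcal G$ we still have $B_\sigma\le B_\rho$. So for $t>\sigma$, $d_t\le C(B_\rho+1)/\rho\le CY_\rho/\sqrt\rho$.

It remains to bound the probability of $\mathcal G^c$. By (EC.2), the first condition in $\mathcal G$ fails with conditional probability at most $Ce^{-\delta^2\rho\Delta^2/2}$. If it holds and the second fails, then $N_t-N_\rho-\lambda(t-\rho)\ge\rho\delta\Delta$ for some $t\in(\rho,2\rho]$. By Hoeffding's maximal inequality, this has probability at most $e^{-2\delta^2\rho\Delta^2}$. With (EC.9),

$$\mathbb P_\rho(\mathcal G^c)\le C(\rho\Delta^2)^{-3}\le C(\rho/t_0)^{3/2}.$$

The summands with $t>\sigma$ therefore contribute at most $CTt_0^{-3/2}\,\mathbb E[\rho Y_\rho]\le CT/t_0$, by (EC.11). □

## EC.3. Proofs of statements in Section 4

### EC.3.1. Technical facts about the commission

The function $\bar\Phi(x):=\int_0^x\min\{1/\lambda^*,T/v\}\,dv$ is concave, and its derivative is $(C/T)$-Lipschitz. At integers, $\bar\Phi-1/\lambda^*\le\Phi_0\le\bar\Phi$. For $\lambda\ge\lambda^*$, the tangent to $\bar\Phi$ at $\lambda T$ is $x\mapsto Tu(\lambda)+x/\lambda$. Moreover, $\Phi_0(n)=n/\lambda^*$ for $n\le\lambda^*T$, and $u\ge1-\lambda^*/\lambda$. Consequently, for $\lambda\ge\lambda^*$,

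$$(\lambda-\lambda^*)(T-n/\lambda^*)^+\le\gamma_\lambda(n)\le C+C(n-\lambda T)^2/T,\tag{EC.14}$$

and $\gamma_\lambda(n)\le Tu(\lambda)$ if $n\le\lambda^*T$. For $\lambda<\lambda^*$,

$$0\le\gamma_\lambda(n)-n(1/\lambda-1/\lambda^*)\le C+C\big((n-\lambda^*T)^+\big)^2/T.\tag{EC.15}$$

Since $w$ is a function of $y_1,\ldots,y_T$, the payoff $G$ is a polynomial, and

$$\lambda(1-\lambda)G'(\lambda)=\sum_{t\le T}\mathbb E_\lambda[w(y_t-\lambda)].\tag{EC.16}$$

### EC.3.2. Proof of Lemma 7

*The bound on $S$.* For $\lambda<\lambda^*$, (EC.15) and Wald's identity give $\mathbb E_\lambda\gamma_\lambda(N)\ge(\lambda^*-\lambda)\mathbb E_\lambda\tau$. For $\lambda\ge\lambda^*$, by (EC.14) it suffices to show that

$$T-\tau\le2(T-N/\lambda^*)^++C.$$

This is clear if $\tau=T$ or $N<n_0$. Otherwise one more trial is not profitable, so $m_\tau\,p_0(N+1)\le1$. Since $m_\tau\ge(N-C)/\tau$, we get $\tau\ge(N-C)p_0(N+1)\ge\min\{N/\lambda^*,T\}-C$.

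*The first inequality in (11).* We have $\mathbb E[w\xi_t\mathbb 1\{\tau<t\}]=0$. Sum the second inequality in (3) over $t$ and use (EC.16).

*The second inequality in (11).* Fix $t\le T$. Obtain the sequence $y'$ from $y$ by deleting its $t$-th entry if that entry is a failure. Given $\lambda$, the law of $y'$ has density $1+y_t-\lambda$ with respect to the law of $y$. Given $\lambda$ and $y_t=0$, the sequence $y'$ has the same law as $y$.

Let the agent apply his stopping rule to $y'$, subject to the limit of $T$ trials. His payoff is $w(y')$ unless $\tau\ge t$ and $y_t=0$. In that case he either pays for one extra trial, if $\tau(y')<T$, or forgoes the outcome $y'_T$, if $\tau(y')=T$. Optimality of the original rule gives

$$\mathbb E[w(y_t-\lambda)]\le\mathbb E\Big[(1-\lambda)\Big(\mathbb 1\{t\le\tau<T\}+\mathbb 1\{\tau=T\}\,\lambda\,p_s(N_{T-1}+1)\Big)\Big].$$

The event $\{\tau=T\}$ is determined by the first $T-1$ trials. Also $\mathbb E_{T-1}[\lambda(1-\lambda)]=m'\,\mathbb E_{T-1}[1-\lambda]$, where $m'$ is the posterior mean after $N_{T-1}$ arrivals in $T$ trials. By (EC.4) and (9), $m'p_s(N_{T-1}+1)\le1+C/T$. The right side above is thus at most $\mathbb E[(1-\lambda)\mathbb 1\{\tau\ge t\}]+C/T$. Sum over $t$ and use (EC.16). □

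### EC.3.3. Proof of Lemma 8

By Lemma 1 and (2),

$$U(\Gamma_s)-TV=\mathbb E[(R\lambda-1)(\tau-T\mathbb 1_+)]+\mathbb E[Tu-G].\tag{EC.17}$$

We have $R\lambda-1=\mu(1-\lambda)+(R+\mu)(\lambda-\lambda^*)$ and $\lambda u'=\mathbb 1_+$. By (11) and integration by parts,

$$\mathbb E[(1-\lambda)(\tau-T\mathbb 1_+)]\ge-\mathbb E[\lambda(1-\lambda)(Tu-G)']-C=\int_0^1\big(\lambda(1-\lambda)f\big)'(Tu-G)\,d\lambda-C.$$

Therefore

$$U(\Gamma_s)-TV\ge\mathbb E[\chi\cdot(Tu-G)]-(R+\mu)S-C.$$

The function $\chi=1+\mu[\alpha(1-\lambda)-\beta\lambda+(1-\lambda)k]$ is Lipschitz. By (1),

$$\mathbb E[\chi\mathbb 1_+]=\bar F(\lambda^*)-\mu\lambda^*(1-\lambda^*)f(\lambda^*)=0.\tag{EC.18}$$

So (10) gives

$$\mathbb E[\chi\cdot(Tu-G)]=\mathbb E[\chi\,\gamma_\lambda(N)]+\frac s{\lambda^*}\mathbb E\big[\chi\cdot(N\wedge n_0-n_0\mathbb 1_+)\big].$$

The first term is at least $-C\Lambda$. By (EC.14) and (EC.15), $|\lambda-\lambda^*|\cdot|N\wedge n_0-n_0\mathbb 1_+|\le\gamma_\lambda(N)$. Replacing $\chi$ by $\chi(\lambda^*)$ in the second term therefore changes it by at most $C\Lambda$. It then equals $\chi(\lambda^*)sK=\chi(\lambda^*)(D(s)-\Lambda)$. The bound on $S$ in Lemma 7 finishes the proof. □

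### EC.3.4. Proof of Lemma 9

*Upper bound.* Consider the following stopping rule. At each checkpoint $t\in\{1,2,4,\ldots,t_*\}$, stop if $\hat\lambda_t\le\lambda^*-b_t$, where $b_t:=\sqrt{\ln(t_*/t)/t}$. If this never happens, continue to $T$. Sums below run over checkpoints. Recall that $f$ is bounded.

Let $\lambda=\lambda^*+v$ with $v\ge0$. By Hoeffding's inequality, the rule stops at a checkpoint with probability at most $\sum_t(t/t_*)^2e^{-2tv^2}$. In that case $N\le\lambda^*T$, so $\gamma_\lambda(N)\le CTv$. The case $\tau=T$ contributes at most $C$ to $\mathbb E_\lambda\gamma_\lambda(N)$, by (EC.14). Integrating over $v$, these types contribute at most $C+CT\sum_tt/t_*^2\le CT/t_*$ to $\Lambda$. Their contribution to $K$ is nonpositive.

Let $\lambda=\lambda^*-v$ with $v>0$. At each checkpoint, $\mathbb P_\lambda(\tau>t)\le\exp\big(-2t((v-b_t)^+)^2\big)$. Hence

$$\int\mathbb P_\lambda(\tau>t)\,dv\le C\sqrt{\frac{\ln(et_*/t)}t},\qquad\int v\,\mathbb P_\lambda(\tau>t)\,dv\le C\,\frac{\ln(et_*/t)}t.$$

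By (EC.15) and $N\le N_T$, we have $\mathbb E_\lambda\gamma_\lambda(N)\le Cv\,\mathbb E_\lambda\tau+C$. Moreover,

$$\tau\le1+\sum_{t<t_*}t\,\mathbb 1\{\tau>t\}+T\,\mathbb 1\{\tau>t_*\},\qquad N\wedge n_0\le1+\sum_{t<n_0}t\,\mathbb 1\{\tau>t\}.$$

These types therefore contribute at most $C(\ln^2T+T/t_*)$ to $\Lambda$, and at most $C\sqrt{n_0\ln(et_*/n_0)}$ to $K$.

*Lower bound.* For any stopping rule, $\Lambda+sK$ is the expectation of $\gamma_\lambda(N)+(s/\lambda^*)(N\wedge n_0-n_0\mathbb 1_+)$. For $v>0$, this quantity is at least

$$\Big(\frac{vT}2-\frac{sn_0}{\lambda^*}\Big)\mathbb 1\{N<n_0\}\quad\text{if }\lambda=\lambda^*+v,\qquad\frac{sn_0}{\lambda^*}\mathbb 1\{N\ge n_0\}\quad\text{if }\lambda=\lambda^*-v.$$

Negative values require $v<2sn_0/(\lambda^*T)$, so they contribute at least $-Cs^2T^{1/3}$.

Now take $v\in[v_0,2v_0]$, where $v_0:=4n_0/(\lambda^*T)$. The first coefficient is then at least $sn_0/\lambda^*$. The event $\{N\ge n_0\}$ is determined by the first $n_0$ inter-arrival times of $(y_t)$, which are independent and geometric. The relative entropy between their laws under $\lambda^*+v$ and $\lambda^*-v$ is at most $Cn_0v^2\le C$.

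The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári 2020, Theorem 14.2). It gives

$$\mathbb P_{\lambda^*+v}(N<n_0)+\mathbb P_{\lambda^*-v}(N\ge n_0)\ge1/C.$$

Since $f$ is bounded below near $\lambda^*$, these types contribute at least $sn_0v_0/C\ge sT^{1/3}/C$. □

### EC.3.5. Proofs of Theorems 3 and 4

*Theorem 3.* Section 4.1 showed that $\Lambda\le C\ln^2T$ and derived the lower bound. For the upper bound, put $\ell:=Tu-G\ge0$, so that $\mathbb E\ell=\Lambda$. By (EC.17), (11), and (EC.3),

$$U(\Gamma_0)-TV=c\,\mathbb E[\tau-T\mathbb 1_+]-RS+\Lambda\le-c\,\mathbb E[\lambda\ell']+\Lambda\le-c\,\mathbb E[g_0\ell]+\Lambda.$$

This is at most $C\Lambda$, because $g_0$ is bounded below. □

*Theorem 4.* By (1), the derivative in (H) equals $\lambda^*(1-\lambda^*)f(\lambda^*)^2\chi(\lambda^*)/\bar F(\lambda^*)^2$. So (H) is equivalent to $\chi(\lambda^*)>0$.

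Choose $\eta\in(0,1)$ with $C\eta\le\chi(\lambda^*)/2$, where $C$ is the constant of Lemma 8. By Lemma 9, there is a constant $s_0\in(0,1]$ such that $D(s)\ge sT^{1/3}/C$ for all $s\le s_0$. Put $s_j:=2^{-j}s_0$.

Suppose that $D(2s_j)<(2-\eta)D(s_j)$ for $j=1,\ldots,J$. Apply Lemma 9 at $s_J$ with $t_*\in[n_0/s_J,\,2n_0/s_J)$. This gives

$$\frac{s_0T^{1/3}}C\le D(s_0)\le(2-\eta)^JD(s_J)\le C2^J\ln^2T+C(1-\eta/2)^J\sqrt J\;T^{1/3}.$$

For a sufficiently large constant $J$, this fails for all large $T$. Hence some $s\in\{s_1,\ldots,s_J\}$ has $D(2s)\ge(2-\eta)D(s)$.

Any best response to $\Gamma_s$ is feasible under $\Gamma_{2s}$, so $D(2s)\le\Lambda+2sK=2D(s)-\Lambda$. Thus $\Lambda\le\eta D(s)$. Lemma 8 now gives $U(\Gamma_s)-TV\ge\chi(\lambda^*)D(s)/2-C=\Omega(T^{1/3})$. □

### EC.3.6. Proof of Theorem 1

The bounds follow from Theorems 2, 3, and 4. For a Beta prior $k=0$, so $\chi$ is strictly decreasing. Then (EC.18) forces $\chi(\lambda^*)>0$, which is (H). □

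## EC.4. Proofs of statements in Section 5

### EC.4.1. Proof of Theorem 5

*Upper bound.* Let $A:=\{|\hat\lambda_{t_1}-\underline\lambda|\le\delta\}$. By Hoeffding's inequality and Bayes' rule, we can choose a small $\delta>0$ and $t_1=\lceil C\ln T\rceil$ with three properties. The event $A$ has probability at least $1-1/T$ at success rate $\underline\lambda$. It has probability at most $1/T$ at success rate $\theta\underline\lambda$. On $A$, the posterior probability of $\underline\lambda$ is at least $1-1/T$.

Fix a contract and a best response. Call a period *scheduled* if the best response prescribes work after the current public history, and call the outcomes of scheduled periods the *record*. Consider the following deviation, which is a mixture of pure effort processes.

In the first $t_1$ scheduled periods the agent works with probability $\theta$. If the record is then in $A\cap\{\tau>t_1\}$, he draws $\tilde\lambda$ from the posterior that this record would induce under the best response. He works with probability $\tilde\lambda/\overline\lambda$ in each later scheduled period. If the record is not in that set, he stops working.

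If $\lambda=\underline\lambda$, the first $t_1$ recorded outcomes have success rate $\theta\underline\lambda$. His expected payoff is then at least $-t_1-1$.

If $\lambda=\overline\lambda$, the first $t_1$ recorded outcomes have success rate $\underline\lambda$. Given a record in $A\cap\{\tau>t_1\}$, the remaining record has exactly the conditional law it has under the best response. He also saves a fraction $1-\theta$ of the later effort when $\tilde\lambda=\underline\lambda$. So his conditional payoff is at least

$$\mathbb E_{t_1}w+(1-\theta)(1-1/T)\,\mathbb E_{\underline\lambda}[\tau-t_1\mid y_1,\ldots,y_{t_1}].$$

On other records it is at least $-t_1$. By (3), his expected payoff as the high type is at least $(1-\theta)\mathbb E_{\underline\lambda}\tau-Ct_1$.

The deviation is not profitable, so $\mathbb Ew\ge P_0(1-\theta)\mathbb E_{\underline\lambda}\tau-C\ln T$. By Lemma 1,

$$U(\Gamma)\le P_0(R\overline\lambda-1)T+\kappa\,\mathbb E_{\underline\lambda}\tau+C\ln T\le TV_2+C\ln T.$$

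*Lower bound.* Let $n_1:=\lceil\underline\lambda T\rceil$ if $\kappa>0$, and $n_1:=\lceil\sqrt T\rceil$ otherwise. Pay $1/\underline\lambda$ for each of the first $n_1$ arrivals and $(1+1/T)/\overline\lambda$ for each later one. Both rates are at most $R$.

The agent does not stop while the next trial has a strictly positive expected return. Since $m_t>\underline\lambda$, he continues until $n_1$ arrivals or $T$ trials. The profit from the low type is thus nonnegative, and is at least $(R\underline\lambda-1)T-C\sqrt T$ if $\kappa>0$.

Given $\lambda=\overline\lambda$, Hoeffding's inequality shows that, with probability $1-O(1/T)$, the posterior probability of $\underline\lambda$ is at most $1/(2T)$ for all $t\ge n_1$. On this event the agent makes all $T$ trials. The profit from the high type is therefore at least $(R\overline\lambda-1)T-n_1(1/\underline\lambda-1/\overline\lambda)-C$. Averaging over the two types gives the bound. □

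### EC.4.2. Proof of Proposition 2

Number the types in increasing order. Their surpluses $R\lambda-1$ are $1/2$, $2$, and $5$. In the static problem, efforts and rents satisfy $v_1\ge0$ and $v_{i+1}\ge v_i+a_i/2$. Profit is therefore at most

$$a_1\big(\tfrac14-\tfrac14\big)+a_2\big(\tfrac15-\tfrac15\big)+2a_3\le2.$$

Let $\phi_1$ be the continuous pay schedule with $\phi_1(0)=0$ and slopes $8,4,2$ on $[0,\frac18]$, $[\frac18,\frac14]$, $[\frac14,1]$. Obtain $\phi_2$ and $\phi_3$ by capping the slope at $4$ and at $2$. Under $\phi_j$ it is optimal for type $i$ to choose $a=\mathbb 1\{i\ge j\}$, with the following results.

| Schedule | Rents by type | Profits by type |
|---|---|---|
| $\phi_1$ | $(0,\frac12,1)$ | $(\frac12,\frac32,4)$ |
| $\phi_2$ | $(0,0,\frac12)$ | $(0,2,\frac92)$ |
| $\phi_3$ | $(0,0,0)$ | $(0,0,5)$ |

Each schedule has expected profit $2$, so the static value is $2$.

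Fix a small $\eta>0$. To *run* $\phi_j$ on a block of $T'$ periods means to pay $(1+\eta)T'\phi_j(n/T')$ if the block has $n$ arrivals. Consider the following contract. If period 1 has an arrival, run $\phi_2$ on the remaining periods. Otherwise run $\phi_1$ on the first $4/9$ of them, rounded, and $\phi_3$ on the rest.

Given $\lambda$, the number of arrivals in a block differs from $\lambda$ times the number of trials in it by at most $\sqrt T$ in mean absolute value, under any effort process. Payoffs thus equal the corresponding static payoffs, scaled by block length, up to $O(\sqrt T)$. The agent can come within $o(T)$ of an informed agent's continuation payoff by first working $\lceil\sqrt T\rceil$ periods to identify his type. The factor $1+\eta$ makes each static optimum unique. Hence, under any best response, the fraction of each block worked converges in probability to that optimum.

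If the agent works in period 1, the joint probabilities of each type and an arrival are $(5,2,16)/80$. With these weights, the three schedules give rents $(17,8,0)/80$ and profits $(69.5,76,80)/80$. Working in period 1 therefore raises his payoff by

$$\Big(\frac{8-\frac49\cdot17}{80}+O(\eta)\Big)T+o(T)=\Big(\frac1{180}+O(\eta)\Big)T+o(T),$$

so he does work. The principal's profit per period then tends to

$$2+\frac{76-\frac49\cdot69.5-\frac59\cdot80}{80}-O(\eta)=2+\frac1{120}-O(\eta).$$

Letting $\eta$ tend to zero completes the proof. □
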